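# Littlestone Classes are Privately and Properly Online Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable online classification in which the whole stream of released hypotheses must be $(\epsilon,\delta)$-differentially private. Golowich and Livni showed that a class of Littlestone dimension $d$ can be learned against an oblivious adversary with $\tilde O(2^{O(2^d)}\ln(T/\delta)/\epsilon)$ mistakes. Their learner is improper, and they left the proper case open. We give a *proper* private learner that makes
$$2^{O(d^3)}\,(\ln\ln(T/\delta))^{3d+2}\,\ln(T/\delta)/\epsilon$$
mistakes in expectation. A second proper learner makes $O(d^{3/2}\ln^2(T/\delta)/\epsilon)$ mistakes. Earlier guarantees for proper private learning of general Littlestone classes were polynomial in $T$. We also show that an iterated logarithm is unavoidable: for $\delta\le 1/T$, proper private learners can be forced to make $\Omega(d\ln T\ln\ln T/\epsilon)$ mistakes. Thus privacy and properness together cost strictly more than either does alone.

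## 1 Introduction

Finite Littlestone dimension characterizes both online learnability [Lit88] and private PAC learnability [ALMM19, BLM20]. Golowich and Livni [GL21] showed that one algorithm can be online and private at once. For a class of constant dimension, their learner publishes a hypothesis in each of $T$ rounds and makes $O(\log T)$ mistakes.

The published hypotheses need not belong to the class. This matters when the class describes the models that can be deployed, or the actions available to a player. Golowich and Livni left open the study of *proper* learners, which always output a member of the class. We prove three results about them, for realizable oblivious sequences.

- For every fixed $d$, a proper private learner makes $(\ln(T/\delta))^{1+o(1)}/\epsilon$ mistakes (Theorem 4.1). This is the rate of [GL21] up to iterated logarithms, with a singly exponential dependence on $d$ in place of a doubly exponential one.
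- At the price of one more logarithm, the dependence on the dimension drops to $d^{3/2}$ (Theorem 4.2).
- The rate $O_d(\ln(T/\delta)/\epsilon)$ itself is impossible for proper learners, already for $d=1$ (Theorem 4.3).

### 1.1 Related work

Lyu [Lyu26] improved the bound of [GL21] to $\tilde O(d^{9.5}\log T\log(1/\delta)/\epsilon)$. Li, Wang and Ye [LWY25] obtained $2^{2^{O(d)}}\log(T/\delta)/\epsilon$ against adaptive adversaries. Both learners are improper in general. The paper [LWY25] also gives a proper private learner for the agnostic setting, with regret polynomial in $T$. For finite classes, the experts algorithm of Asi et al. [AFKT23] is proper, with a bound depending on the size of the class. We use their scheme of keeping a sampled hypothesis until a private test rejects it. Lower bounds that grow at most logarithmically with $T$ appear in [CLNSS24, DSS24, LWY24, San26].

Without privacy, proper online learning was studied in [HLM21, DG22]. Chase and Mehalel [CM26] proved that its optimal mistake bound is $\Theta(d\log T)$. We borrow their combination of minimax with $\epsilon$-nets, and their elimination of singletons one at a time.

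Our combinatorial tool is the rank of Moran and Yan [MY26], introduced for private PAC learning and based on the good sets of [MS14]. Theorem 4.2 is a short combination of their candidate sets and rank-weighted exponential mechanism with [AFKT23] and [CM26]. Loss thresholds that decrease from stage to stage come from [GGKM21, Lyu26]. The main new ingredients are the timers and pools behind Theorem 4.1, and the multiscale argument behind Theorem 4.3.

## 2 Preliminaries

### 2.1 Online Learning

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A complete binary tree with internal nodes labeled by points is *shattered* if the labels along each branch are realized by a member of $\mathcal H$. The largest depth of such a tree is $\operatorname{Ldim}(\mathcal H)$, with $\operatorname{Ldim}(\emptyset)=-1$. Throughout, $d=\operatorname{Ldim}(\mathcal H)\ge1$. We write $L_S(f)$ for the number of mistakes of $f$ on a sequence $S$.

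We use the following facts about a class $F$ with $\operatorname{Ldim}(F)\le d$.

- It has at most $(n+1)^d$ restrictions to any $n$ points. Any $n$ of its members cut $\mathcal X$ into at most $(n+1)^D$ cells, where $D=2^{d+1}$ (Sauer's lemma and [Ass83]).
- Over finitely supported distributions, $\inf_P\sup_x\Pr_{f\sim P}[f(x)=1]=\sup_Q\inf_f\Pr_{x\sim Q}[f(x)=1]$ [HLM21].
- For each such $Q$ and each $\alpha\le 1/2$, some set of $O((d/\alpha)\ln(d/\alpha))$ points meets every $f^{-1}(1)$ of mass at least $\alpha$ [HW87].

**Rank.** Let $F[g,A]$ be the set of $f\in F$ that agree with $g$ on $A$. Fix an integer $K\ge d+1$. Let $F_r$ consist of all $g:\mathcal X\to\{0,1\}$ such that
$$\operatorname{Ldim}(F[g,A])\ge j\qquad\text{whenever }0\le j\le r\text{ and }|A|\le K-j .$$
Then $F\subseteq F_0$ and $F_{d+1}=\emptyset$. The *rank* of $g\in F_0$ is the largest $r$ with $g\in F_r$. For $g$ of rank $r$, fix a set $A_g$ with $|A_g|\le K-r-1$ such that $U_g:=F[g,A_g]$ has dimension at most $r$. We call the members of $U_g$ the *petals* of $g$.

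A finite nonempty family $G$ is *$k$-concentrated around $g$* if, at each point, fewer than $|G|/k$ members differ from $g$. The next lemma is essentially due to [MY26], where $K=d+1$. Section 6.7 proves it for general $K$.

**Lemma 2.1.**

- (a) If $F_r\neq\emptyset$, then $\operatorname{Ldim}(F_r)\le\operatorname{Ldim}(F)-r$. If $g$ has rank $s\ge r$, then $\operatorname{Ldim}(F_r[g,A_g])\le s-r$.
- (b) If $g$ has rank $r$, its petals that differ from it at a given point have dimension at most $r-1$.
- (c) For $k\ge2$, a finite nonempty $G$ of dimension at most $s$ has a $k$-concentrated subfamily of size at least $|G|/k^s$.
- (d) If $G\subseteq F_r$ is $4K$-concentrated around $g$ and $|G|\ge2$, then $g\in F_{r+1}$.

### 2.2 Differential Privacy

Two distributions are *$(\epsilon,\delta)$-close* if the probability of each event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. We use basic composition and group privacy [DR14]. We also use advanced composition: $k$ adaptive $(\epsilon',\delta')$-close steps are together $(\epsilon'\sqrt{2k\ln(1/\delta'')}+k\epsilon'(e^{\epsilon'}-1),\ k\delta'+\delta'')$-close.

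**Monitors.** A *monitor with budget* $M\ge100\ln T$ reads at most $T$ bits $c_1,c_2,\dots$. It stops at the first $t$ with $c_1+\dots+c_t+\nu_t\ge 2M+\nu_0$, where $\nu_0\sim\mathrm{Lap}(4)$ and $\nu_t\sim\mathrm{Lap}(8)$ are independent. This is the AboveThreshold algorithm [DR14], so changing one bit changes the probability of any outcome by a factor of at most $e^{1/2}$.

With probability at least $0.9$, all $|\nu_t|<M/2$, and then the monitor does not stop while the sum is at most $M$. The sum it reads never exceeds $2M+1+2\max_t|\nu_t|$, which has expectation $O(M)$.

## 3 Problem Setup

An oblivious adversary fixes $S=((x_1,y_1),\dots,(x_T,y_T))$. In round $t$ the learner releases $h_t$ and then receives $(x_t,y_t)$. It errs if $h_t(x_t)\ne y_t$. The sequence is *realizable* if $L_S(h)=0$ for some $h\in\mathcal H$. The learner is *proper* if $h_t\in\mathcal H$ always.

The learner is *$(\epsilon,\delta)$-differentially private* if the laws of $(h_1,\dots,h_T)$ are $(\epsilon,\delta)$-close on any two sequences that differ in one example, realizable or not.

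For the upper bounds we assume $T\ge16$ and $\epsilon,\delta\in(0,1]$. We also assume $d\le T$, since otherwise they are trivial. We write
$$\Lambda=\ln(T/\delta),\qquad \delta_0=\delta/(2T).$$

## 4 Main Results

**Theorem 4.1 (Proper private online learning).** Every class of Littlestone dimension $d$ has a proper $(\epsilon,\delta)$-differentially private online learner such that, on every realizable sequence,
$$\mathbb E\sum_{t=1}^T\mathbf 1[h_t(x_t)\ne y_t]\le 2^{O(d^3)}\,(\ln\Lambda)^{3d+2}\,\frac{\Lambda}{\epsilon}.$$

**Theorem 4.2 (Polynomial dependence on the dimension).** The same statement holds with the bound $O(d^{3/2}\Lambda^2/\epsilon)$.

For $\delta=T^{-\Theta(1)}$, Theorem 4.2 saves a factor of $d^8$ over the improper learner of [Lyu26].

**Theorem 4.3 (Lower bound).** There is a constant $c>0$ such that the following holds for all large $T$. Let $d\le T^c$, $T^{-c}\le\epsilon\le1$ and $\delta\le1/T$. There is a finite class of Littlestone dimension $d$ on which every proper $(\epsilon,\delta)$-differentially private learner makes
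$$\Omega\!\left(\frac{d\,\ln T\,\ln\ln T}{\epsilon}\right)$$
expected mistakes on some realizable sequence.

For fixed $d$ and $\epsilon$, and $\delta=1/T$, the worst-case mistake bound is therefore $\ln T\cdot(\ln\ln T)^{\Theta(1)}$.

We do not know whether one learner can be both polynomial in $d$ and almost linear in $\Lambda$. We make no claim about adaptive adversaries or running time.

## 5 Algorithm

We allow *blank* entries, on which no function errs. Two sequences are *adjacent* if one arises from the other by blanking one entry. Let $K^*=C_0T^3$ for a large integer constant $C_0$. Write $\bar{\mathcal H}_r$ for the sets $F_r$ obtained from $F=\mathcal H$ and $K=K^*$.

A *run* is an algorithm that reads up to $T$ entries and outputs a member of $\bar{\mathcal H}_0$ before each one. It may *give up* before its input is exhausted. It suffices to construct a run.

**Lemma 5.1.** Suppose that a run's outputs, together with the time at which it gives up, are $(1,\delta_0)$-close on adjacent inputs. Suppose also that on realizable inputs it gives up with probability at most $1/2$ and makes at most $M$ expected mistakes. Then $\mathcal H$ has a proper $(\epsilon,\delta)$-differentially private learner with at most $8M/\epsilon+2$ expected mistakes.

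The rest of this section describes the run for Theorem 4.1.

**Timers.** A timer has parameters $\beta,\eta\in(0,1)$ and a hidden state $X_t\in(0,\infty]$.

> **Algorithm 1: Timer**
>
> With probability $1/2$ set $X_1=\infty$. Otherwise draw $X_1$ with density $\beta T^{-\beta}y^{\beta-1}$ on $(0,T]$. In round $t$:
>
> 1. If $X_t\le1$, *ring* and draw $Y_t$ with density $\chi(y)=\beta(y^{\beta-1}-(y+1)^{\beta-1})$ on $(0,\infty)$. Otherwise set $Y_t=X_t-1$.
> 2. Receive a bit $c_t$ and set $X_{t+1}=e^{\eta c_t}Y_t$.

**Lemma 5.2.** For fixed bits, the timer rings in round $t\le T$ with probability exactly
$$\tfrac12T^{-\beta}e^{-\beta\eta(c_1+\dots+c_{t-1})}.$$
Changing one bit changes the probability of any pattern of rings by a factor of at most $e^{3\eta}$.

**Families.** Let $u_0\ge2$ be a power of two, fixed below. Put $u_i=u_0^{2^i}$, and let $J$ be the least index with $u_J\ge T$. Choose an integer $a_0=O(d)$ with $a_0\ge21d$ and $T^{a_0}\ge(4K^*)^d$. Put $a_j=a_0(4dD)^j$.

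A *family* is a nonempty class of functions together with a depth, a *unit*, and a *cost* $\ell_S(g)$ for each member and each sequence $S$.

The *base families* are $\bar{\mathcal H}_d,\dots,\bar{\mathcal H}_0$, in this order. They have depth $0$, unit $u_J$ and cost $L_S$.

A family $\Gamma$ of depth $j$ and unit $u_i$ has *derived families* $\Gamma(i',r,k)$. They are listed by the nested loops
$$i'=i-1,\dots,0;\qquad r=1,\dots,d;\qquad k=2a_j-1,\,2a_j-2,\dots,20r .$$
The members of $\Gamma(i',r,k)$ are the functions of rank exactly $r$ relative to the class of $\Gamma$, with $K=d+1$. Its depth is $j+1$, its unit is $u=u_{i'}$, and its *capacity* is $N=u^k$. Its cost is
$$\ell_S(g)=\inf\Big\{\tau:\ \sum_{f\in U_g}(\tau-\ell_S(f))_+\ge N\Big\},\tag{1}$$
where the petals $f$ carry their costs in $\Gamma$. Empty families are omitted throughout.

By Lemma 2.1(a), all these classes have dimension at most $d$, and all depths are at most $d$. By induction on depth, adding one example increases each cost by an amount in $[0,1]$.

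Number the families $1,\dots,Q$ in post-order, so that each family comes after everything derived from it. The last family is $\bar{\mathcal H}_0$.

**Parameters.** Set $\kappa=2(2d+2)^d$ and $C=3dD$, and
$$E=34\,Q\,a_d\log_2u_0,\qquad \eta=\frac1{20dCE},\qquad B=1+\Big\lceil\frac{2a_d\ln u_J+\ln(1/\delta_0)}{\eta}\Big\rceil,$$
$$b_q=(Q-q+1)(4d+6)B,\qquad \theta_q=b_q+(4d+2)B,\qquad R=\theta_1,\qquad M_h=136^hR .$$
Take $u_0=2^{\lceil c\,d^3\ln\Lambda\rceil}$. Since $J=O(\ln\Lambda)$ and $a_d=2^{O(d^2)}$,
$$Q\le2^{O(d^3)}(\ln\Lambda)^d,\quad E\le c\,2^{O(d^3)}(\ln\Lambda)^{d+1},\quad R\le c^2\,2^{O(d^3)}(\ln\Lambda)^{2d+1}\Lambda,\tag{2}$$
with implicit constants independent of $c$. We fix the constant $c$ so large that
$$u_0\ge2\kappa R^2.\tag{3}$$
Note that $R\ge B\ge(\ln T)/\eta$.

Let $\psi(w)=\min\{1,e^{-\eta w}\}$ for $w\le B$, and $\psi(w)=0$ for $w>B$. Each $\xi$ below is a fresh variable with density proportional to $e^{-\eta|\xi|}$ on $[-B,B]$.

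> **Algorithm 2: DP-Pools**
>
> Start in stage $q=1$ and repeat the following *epoch*. Give up if $q>Q$, or instead of starting epoch $E+1$. Costs refer to the entries read before the epoch.
>
> 1. **Test.** If $\inf_g\ell(g)+\xi>b_q-B$, where $g$ ranges over family $q$, increase $q$ and end the epoch.
> 2. **Root.** Draw a member $g$ of family $q$ with probability proportional to $\psi(\ell(g)-b_q)$. Place it at the root of a tree, called the *pool*.
> 3. **Grow** the pool one node at a time, breadth first. Let $g_v$ be the function at node $v$.
>    - If $g_v$ was drawn from a base family, $v$ is a leaf.
>    - Otherwise let $u$ be the unit of its family. Set $\lambda_v=\lambda_{\mathrm{parent}(v)}+3B+\xi$, using $b_q$ as the parent's value at the root. Give $v$ exactly $u^4$ children, drawn independently from the petals $f$ of $g_v$ with probability proportional to $\psi(\ell(f)-\lambda_v)$.
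>    - A non-root node *deviates at $x$* if its function differs at $x$ from its parent's. As soon as more than $C$ nodes deviate at one point of $\mathcal X$, abandon the pool and end the epoch.
> 4. **Play.** For each node of height $h\ge1$ and unit $u$, give each of its children a timer with $\beta=\ln u/(\ln T+\eta M_{h-1})<1$. Start a monitor with budget $M_d$. Repeat until the monitor stops:
>    - Each leaf proposes its function. Each internal node adopts the proposal of a uniformly random ringing child, or of its first child if none rings.
>    - Output the root's proposal, read an entry, and feed the mistake indicator to the monitor.
>    - Feed the timer of $v$ the bit $1$ if the proposal of $v$ erred and $g_{\mathrm{parent}(v)}$ did not. Otherwise feed it $0$.

### 5.1 Technical Overview

**Why two logarithms appear.** Consider $m$ singletons that the adversary rules out one by one. A proper learner that holds a random surviving singleton must switch about $\ln m$ times. A monitor spends about $\ln T$ mistakes to hide the time of each switch. For $m=\sqrt T$ this gives $\ln^2T$ mistakes.

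**Rare signals.** Instead, give every singleton a timer and play a random ringing one. By Lemma 5.2, this imitates exponential weights with learning rate $\beta\eta$. Only a small fraction of the timers has to ring in any round, so we can take $\beta$ of order $\ln m/\ln T$. While many singletons survive, the number of mistakes is of order $\ln m/(\beta\eta)$, that is, $(\ln T)/\eta$. Each example affects a single timer.

**Pools.** For a general class, we need a large collection of functions in which each example affects few timers. The derived families supply it. Once the earlier families have been eliminated, the low-cost petals of a function almost all agree with it at each point. Many petals can then be sampled at almost no cost in privacy. When its turn comes, each family has few low-cost members left, so a halving argument eliminates it in $O_d(\ln\Lambda)$ epochs.

**The lower bound.** With $k$ singletons left, the timers react after about $\ln T/\ln k$ examples. We show that no private learner can always react faster. Summing $\ln T/(k\ln k)$ over $k$ gives Theorem 4.3.

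## 6 Proofs

### 6.1 Proof of Theorem 4.1

Fix a stage $q$, and write $b=b_q$ and $\theta=\theta_q$. Call a sequence *clean* if all members of families $1,\dots,q-1$ have cost greater than $\theta+1$ on it. Call a member of a family *live* if its cost is less than $\theta$.

When a stage $q'<q$ ended, all costs in family $q'$ exceeded $b_{q'}-2B\ge\theta+2B$. Hence the prefix read at any time in stage $q$ is clean. So are its extensions and the sequences adjacent to it. The following lemma is proved in Section 6.4.

**Lemma 6.1.** Let $S$ be clean. Then family $q$ has at most $u_0^{a_d}$ live members. Moreover, let $\Gamma$ be family $q$ or one of its ancestors, with unit $u$ and depth $j$.

- (a) $\Gamma$ has at most $u^{a_j}$ live members, and each satisfies $L_S(g)<\theta$.
- (b) If $\Gamma$ is derived, with capacity $N$, then each member $g$ has at most $uN$ live petals. At most $\kappa N/u^{20}$ of them differ from $g$ at any given point. If $g$ is live, at least $N/R$ of its petals have cost below $\ell_S(g)$.
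- (c) If $S'$ is adjacent to $S$ and $g\in\Gamma$ is live on $S$, then $\ell_{S'}(g)-\ell_S(g)\le L_{S'}(g)-L_S(g)+u^{-18}$.

The lemma shows that the draws are well defined. Every function of positive weight has cost at most $b+(4d+1)B=\theta-B$, so there are finitely many. If the test does not end the stage, some member has cost at most $b$, and the total weight in Step 2 is at least $1$. In Step 3 we have $\ell(g_v)\le\lambda_v$, so the total weight $Z$ of the petals satisfies
$$1\le N/R\le Z\le uN.\tag{4}$$

**Privacy.** Let $S,S'$ be adjacent, and let $x$ be the point of the entry where they differ. We reveal an extended transcript. It contains the noisy test values, the functions $g_v$, all rings, all choices of children, and the monitors' answers. For each internal node it also contains
$$s_v=\lambda_v-L(g_v),$$
where $L$ is the loss on the current prefix. This transcript determines the outputs and the control flow.

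Call a transcript *regular* if, under $S$, every $|\xi|\le B-1$ and every drawn function has $\psi$-argument at most $B-1$. There are at most $3E(d+1)u_J^8\le u_J^9$ noise variables and draws. Each is irregular with probability at most $u_J^{a_d}e^{-\eta(B-1)}$. Since
$$e^{-\eta(B-1)}\le\delta_0u_J^{-2a_d},\tag{5}$$
the transcript is regular with probability at least $1-\delta_0$. It suffices to bound the log-likelihood ratio of $S$ to $S'$ by $1$ on regular transcripts. Primes denote quantities under $S'$.

Consider an epoch that starts after the differing entry. Put $e(f)=L'(f)-L(f)$, which depends only on $f(x)$. All changes in losses and costs have the same sign and have magnitude at most $1$.

*Test and root.* The test contributes at most $\eta$. In Step 2, the weight of the drawn function changes by a factor of at most $e^\eta$. The total weights satisfy $Z'\le e^\eta Z+u_0^{a_d}e^{-\eta(B-1)}\le e^{2\eta}Z$. So Step 2 contributes at most $3\eta$.

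*The values $s_v$.* We have
$$s_v-s_{\mathrm{parent}(v)}=3B+\xi-\big(L(g_v)-L(g_{\mathrm{parent}(v)})\big).$$
This contributes nothing unless $v$ deviates at $x$, and then at most $\eta$. The root's value contributes at most $\eta$.

*Children.* A petal $f$ of $g_v$ has weight $\psi(\ell(f)-L(g_v)-s_v)$. The argument changes by $\ell'(f)-\ell(f)-e(g_v)$, which has magnitude at most $1$. Petals of positive weight under either input are live under both. If $v$ has unit $u$, their family has unit at least $u^2$. Applying Lemma 6.1(c) in both directions shows that the argument changes by at most $u^{-36}$ when $f(x)=g_v(x)$.

To bound $Z'$, treat separately the petals that differ from $g_v$ at $x$ and those that have weight zero under $S$. By (3), (4) and (5),
$$Z'/Z\le e^{u^{-36}}+\kappa R/u^{20}+uR\,e^{-\eta(B-1)}\le e^{u^{-36}}+2u^{-19}.$$
So one child contributes at most $u^{-18}$, plus $\eta$ if it deviates at $x$.

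Units at least square at each step down the pool. A level whose parents have unit $u$ therefore has at most $u^{4+2+1+\cdots}\le u^8$ nodes. The terms $u^{-18}$ sum to at most $du_0^{-10}\le\eta$. At most $C+1$ nodes deviate at $x$, even in an abandoned pool. Altogether, Steps 1–3 contribute at most $(2C+8)\eta$ per epoch.

*Timers and monitors.* Given the transcript, their inputs differ only in the round that reads the differing entry. A blank feeds $0$ to every timer. An example at $x$ feeds $1$ to the timer of $v$ only if $v$ or one of its descendants deviates at $x$. So at most $dC$ timers are affected, each in one bit. By Lemma 5.2 they contribute at most $3dC\eta$. The monitor contributes at most $1/2$.

The total is at most $E(2C+8)\eta+3dC\eta+1/2\le1$.

**Utility.** Fix a realizable input. Consider an epoch that starts after $t$ entries and reaches Step 2. For the analysis, complete the pool even if it is abandoned, and continue playing even if the monitor stops.

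**Claim 6.2.** The pool is abandoned with probability at most $1/100$.

*Proof.* Consider a level whose parents have unit $u$, and condition on everything above it. Its nodes are independent, and there are at most $u^8$ of them. By Lemma 6.1(b) and (4), each deviates at a given point with probability at most $1/n$, where $n=u^{18}$.

Fix $k=3D$ of these nodes. Generate each one by drawing $n$ independent copies and selecting one uniformly. Suppose all $k$ selected copies deviate at some point. Conditionally on them, Markov's inequality shows that with probability at least $1/2$, at most $2k$ other copies deviate there.

Now condition on all the copies instead. The copies and their parents lie in one class of dimension at most $d$, namely $F_0$ for the class $F$ of the copies. So they have at most $(kn+k+1)^D\le u^{19D}$ patterns of deviation. For a pattern with at most $3k$ deviating copies, all selected copies deviate with probability at most $(3/n)^k$, by the AM–GM inequality.

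Thus the $k$ fixed nodes deviate at a common point with probability at most $2u^{19D}(3/n)^k$. A union bound over the choice of nodes gives
$$2u^{19D}(3u^8/n)^{3D}\le2u^{-8D}.$$
Sum this over at most $d$ levels, and recall that $C=3dD$. ∎

Fix a time $t'\ge t$. Say that a member of a family *survives* if its cost on the first $t'$ entries is at most $b+B$. Call a node of height $h$ *good* if its proposals err at most $M_h$ times in rounds $t+1,\dots,t'$.

**Claim 6.3.** Condition on $g_v$ and on the functions and values $\lambda$ at the ancestors of $v$. If $g_v$ survives, then $v$ is good with probability at least $1/2$.

*Proof.* By Lemma 6.1(a) at time $t'$, a surviving function errs at most $R$ times. This settles the leaves. Let $v$ have height $h\ge1$ and unit $u$, and condition on $\lambda_v$.

By Lemma 6.1(b) at time $t'$, at least $N/R$ petals survive. They all have weight $1$ at time $t$, because $\lambda_v\ge b+B$. By (4) and induction, each of the $u^4$ children is independently good with probability at least $1/(2uR)$. By Chebyshev's inequality, with probability at least $3/4$ there are at least $u^3/(4R)$ good children.

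Condition on the children's proposals, and assume this event. The proposals do not depend on the children's own timers. So these timers are independent and receive fixed bits $c_s(i)$. Let $p_s(i)$ be the ringing probability from Lemma 5.2 for child $i$ in round $s$, and let $P_s=\sum_ip_s(i)$. By the choice of $\beta$, a good child has $p_s(i)\ge1/(2u)$ throughout. Hence
$$u^4\ge P_s\ge u^2/(8R)\ge\max\{2,\ln T\}.$$

No child rings with probability at most $e^{-P_s}\le1/T$. A sum $Y$ of independent bits satisfies
$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb E(1-w)^Y\,dw\le\int_0^1e^{-w\mathbb EY}dw\le\frac1{\mathbb EY}.$$
So child $i$ rings and is chosen with probability at most $p_s(i)/(P_s-1)\le2p_s(i)/P_s$. Also,
$$P_{s+1}=P_s-(1-e^{-\beta\eta})\sum_ip_s(i)c_s(i),$$
which gives $\sum_ip_s(i)c_s(i)/P_s\le\frac2{\beta\eta}\ln(P_s/P_{s+1})$.

Summing over rounds, and adding the rounds where $g_v$ errs, the expected number of mistakes of $v$ is at most
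$$R+1+\frac{4\ln u^4}{\beta\eta}=R+1+16\Big(\frac{\ln T}\eta+M_{h-1}\Big)\le34M_{h-1}.$$
By Markov's inequality, $v$ is good with overall probability at least $(3/4)^2>1/2$. ∎

Let $W_s=\sum_g\psi(\ell(g)-b)$, where the sum is over family $q$ and costs are taken after $s$ entries. This quantity is nonincreasing, and $1\le W_t\le u_0^{a_d}$. Choose $t'$ to be the last time with $W_{t'}\ge W_t/2$.

Weights only decrease, and only survivors have positive weight at time $t'$. So the root survives with probability at least $W_{t'}/W_t\ge1/2$. By the two claims, with probability at least
$$\tfrac14-\tfrac1{100}-\tfrac1{10}\ge\tfrac18,$$
the pool is not abandoned and the monitor does not stop by round $t'$. In that case either the input ends, or $W$ has halved when the next epoch starts.

This can happen at most $1+a_d\log_2u_0$ times in a stage. Counting the final test, a stage has at most $17a_d\log_2u_0$ epochs in expectation. The last stage never ends, since the target has cost $0$ in $\bar{\mathcal H}_0$. By Markov's inequality, the run gives up with probability at most $1/2$.

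The monitors bound its expected number of mistakes by $O(EM_d)$. By (2), this is $2^{O(d^3)}(\ln\Lambda)^{3d+2}\Lambda$. Lemma 5.1 completes the proof. ∎

### 6.2 Proof of Theorem 4.2

Here ranks $\rho(\cdot)$ and sets $A_g$ refer to $\mathcal H$ with $K=K^*$. Let $S$ be a sequence and $Y$ its set of points. Following [MY26], define $\mathcal C(S)\subseteq\bar{\mathcal H}_0$ from the top rank down: select $f$ unless it agrees on $A_g\cup Y$ with a selected $g$ of higher rank.

No family $G$ of two or more selected functions of one rank $r$ is $4K$-concentrated. Indeed, its center would have rank above $r$ by Lemma 2.1(d). The center would then agree on $A_g\cup Y$ with a selected $g$ of rank above $r$, possibly itself. Since $|A_g\cup Y|\le2K$, so would some member of $G$, a contradiction.

By Lemma 2.1(a) and (c), at most $(4K)^{d-r}$ selected functions have rank $r$. For any $g$ of rank $s>r$, at most $(4K)^{s-r}$ of them agree with $g$ on $A_g$.

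Put $P=(T/\delta)^c$ for a large constant $c$, and $\zeta=8K/P$. Define
$$w_S(f)=P^{\rho(f)}e^{-\eta L_S(f)},\qquad Z_S=\sum_{f\in\mathcal C(S)}w_S(f).$$
Let $S'$ be any other sequence. Charge each $f\in\mathcal C(S')\setminus\mathcal C(S)$ to a function $g\in\mathcal C(S)$ that excluded it. They have the same loss on $S$, so
$$\sum_{f\in\mathcal C(S')\setminus\mathcal C(S)}w_S(f)\le Z_S\sum_{j\ge1}(4K/P)^j\le\zeta Z_S.\tag{6}$$

In this subsection, set
$$E=\big\lceil 50\ln\big((T+1)(d+1)P^d\big)\big\rceil=O(d\Lambda),\qquad \eta=\frac1{30\sqrt{E\ln(2/\delta_0)}}.$$
For large $c$ we have $\zeta\le\min\{\eta,\ \delta_0/(4E),\ 1/(100(T+1))\}$.

The run has at most $E$ epochs. In each, it draws $f\in\mathcal C(S)$ with probability $w_S(f)/Z_S$, where $S$ is the current prefix. It plays $f$ until a monitor of its mistakes, with budget $1/\eta+100\ln T$, stops.

**Privacy.** For adjacent prefixes, (6) gives $Z_{S'}\le e^\eta(1+\zeta)Z_S$. So a common candidate has likelihood ratio at most $e^{3\eta}$. By (6) with the roles exchanged, $\mathcal C(S)\setminus\mathcal C(S')$ has probability at most $e^\eta\zeta Z_{S'}/Z_S\le2\zeta$ under $S$. Each draw is therefore $(3\eta,2\zeta)$-close on the two inputs.

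Through the end of the epoch that reads the differing entry, the transcripts are $(1/2,0)$-close, since only one monitor is affected. Afterwards, only the draws are affected. They are $(1/2,\delta_0)$-close by advanced composition.

**Utility.** Let $S_t$ be the prefixes of a realizable input. Put $\mathcal C^*=\bigcup_t\mathcal C(S_t)$ and $W_t=\sum_{f\in\mathcal C^*}w_{S_t}(f)$. Then $W_t$ is nonincreasing and $W_0\le(T+1)(d+1)P^d$. Also $W_t\ge1$, because some selected function agrees with the target on the whole input.

By (6), a draw at time $t$ is within total variation distance $1/100$ of the distribution $w_{S_t}/W_t$ on $\mathcal C^*$. Let $t'$ be the last time with $W_{t'}\ge0.9W_t$. Under the latter distribution, the number $\Delta$ of mistakes in rounds $t+1,\dots,t'$ satisfies $\mathbb E[1-e^{-\eta\Delta}]\le0.1$. Hence $\Pr[\Delta\ge1/\eta]\le0.16$.

So with probability at least $1/2$, an epoch exhausts the input or multiplies $W$ by less than $0.9$. The expected number of epochs needed is at most $2(1+10\ln W_0)\le E/2$. The run thus gives up with probability at most $1/2$. It makes $O(E(1/\eta+\ln T))=O(d^{3/2}\Lambda^2)$ expected mistakes, and Lemma 5.1 applies. ∎

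### 6.3 Proof of Theorem 4.3

Notation in this subsection is local. Let $c\le1/100$ be small, $m=\lfloor T^c\rfloor$, and $\mathcal X=[d]\times\{0,\dots,m\}$. The class consists of the functions with exactly one $1$ in each row and none in column $0$. It shatters column $1$, and each member has $d$ ones. So its Littlestone dimension is $d$.

We may assume that the learner makes at most $T^{1/10}$ expected mistakes on every realizable sequence. We build a deterministic sequence out of windows of length $W=2^n\in[\sqrt T,2\sqrt T)$. All labels are $0$, and unfinished sequences are padded with points of column $0$.

Treat the rows in turn. Suppose that $k\ge2$ of the points in columns $1,\dots,m$ of the current row have not yet been used. Define a *baseline window* round by round. If some used point $x$ of this row has $\Pr[h_t(x)=1]\ge1/(2m)$, present it. Otherwise present the point in column $0$.

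The first case occurs at most $2mT^{1/10}\le W/2$ times. In the second case, properness puts total probability at least $1/2$ on the unused points. So for some unused $x$, the bits $a_t=h_t(x)$ have average expectation $p\ge1/(4k)$ over the window.

For a starting time $s$, modify the window greedily. For $t=s,s+1,\dots$, replace entry $t$ by $(x,0)$ if $\Pr[a_t=1]\ge p/10$ on the sequence built so far. Call the result $S^s$.

**Claim 6.4.** Some $S^s$ has $\Omega(\ln T/(\epsilon\ln k))$ replacements.

Append this window and continue with $k-1$ unused points. Each replacement causes a mistake with probability at least $1/(40k)$. One point in each row remains unused, so the final sequence is realizable. Its length is at most $dmW\le T$. The expected number of mistakes is
$$\Omega\Big(d\sum_{k=2}^m\frac{\ln T}{\epsilon\,k\ln k}\Big)=\Omega\Big(\frac{d\ln T\ln\ln T}\epsilon\Big).$$

*Proof of Claim 6.4.* Let $J=\lfloor c'n/\ln(4k)\rfloor$ for a small constant $c'$. By taking $c$ small relative to $c'$, we may assume that $J$ exceeds any given constant. Suppose every $S^s$ has at most $r=\lfloor J/(2\cdot10^4\epsilon)\rfloor$ replacements.

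*Choosing a scale.* Write $\bar a(I)$ for the average of the $a_t$ over a block $I$. Let $\Phi_j$ be the baseline expectation of $\bar a(I)\ln\bar a(I)$, for a uniform dyadic block $I$ of length $2^j$. By Jensen's inequality,
$$0=\Phi_0\ge\Phi_1\ge\dots\ge\Phi_n\ge-p\ln(4k).$$
For small $c'$, some $j_0\ge n/2$ therefore has $\Phi_{j_0}-\Phi_{j_0+J+1}\le p/20000$.

Call dyadic blocks of length $2^{j_0}$ *small*, and those of length $2^{j_0+J+1}$ *big*. Let $I$ be a uniform small block and $\hat I$ its big block. Both $\bar a(I)/p$ and $\bar a(\hat I)/p$ are probability densities, with relative entropy $(\Phi_{j_0}-\Phi_{j_0+J+1})/p$. Pinsker's inequality gives $\mathbb E|\bar a(I)-\bar a(\hat I)|\le p/100$.

From now on, expectations include a uniform choice of a big block. Let $V$ be the average of $a$ over its first half. For a uniform small block $I$ in its second half, the triangle inequality gives, under the baseline,
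$$\mathbb E|\bar a(I)-V|\le0.02p,\qquad 0.98p\le\mathbb EV\le1.02p.\tag{7}$$

*A statistic that is rarely large.* For small blocks in the second half, put $z(I)=\min\{\bar a(I)/V,1\}$, with $z=0$ if $V=0$. Extend $z$ to larger dyadic blocks by averaging.

Choose a uniform small block in the second half, and let $s$ be its first round. Let $I_0\supset\dots\supset I_J$ be the dyadic chain from the second half down to this block. Let $I_j'$ be the sibling of $I_j$. Put $\sigma_j=1$ if $I'_j$ precedes $I_j$, and $\sigma_j=-1$ otherwise. Define
$$G_s=\sum_{j=1}^J\sigma_jz(I'_j)\le J.$$

Fix the big block and the bits $a$. Write $\mu_j=z(I_j)$, and let $2\Delta_j$ be the value of $z$ on the left half of $I_{j-1}$ minus its value on the right half. Then $\mu_j=\mu_{j-1}-\sigma_j\Delta_j$, so
$$G_s=\sum_j(\sigma_j\mu_{j-1}+\Delta_j),\qquad \sum_j\Delta_j^2=\mu_J^2-\mu_0^2+2\sum_j\sigma_j\mu_{j-1}\Delta_j .$$
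Since $\Delta\le\frac1{10}+\frac52\Delta^2$,
$$G_s\le \frac J{10}+\frac52+\sum_j\sigma_j\mu_{j-1}(1+5\Delta_j).$$
The last sum is a martingale in the uniform signs $\sigma_j$, with increments at most $3.5$. By Azuma's inequality, for $J\ge50$,
$$\Pr_s[G_s>J/5]\le e^{-J/10^4}.\tag{8}$$

*The statistic is large under $S^s$.* The first half and the blocks with $\sigma_j=1$ precede $s$, so they keep their baseline law. By (7), averaging also over $s$,
$$\mathbb E_{S^s}\big[\mathbf 1[\sigma_j=1]\,Vz(I_j')\big]\ge\tfrac12\mathbb EV-0.02p\ge0.47p .$$
If $\sigma_j=-1$, then $I'_j$ comes after $s$. The greedy rule gives
$$\mathbb E_{S^s}[Vz(I'_j)]\le\mathbb E_{S^s}\bar a(I'_j)\le p/10+r/2^{n/2}\le p/5.$$
This case has probability $1/2$. Hence $\mathbb E_{S^s}[VG_s]\ge0.37Jp$.

On the other hand, apply group privacy to the $[0,1]$-valued function $V\cdot\mathbf 1[G_s>J/5]$. With (7) and (8), this gives
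$$\mathbb E_{S^s}[VG_s]\le\frac J5\cdot1.02p+Je^{\epsilon r}\big(1.02p\,e^{-J/10^4}+r\delta\big)<0.3Jp .$$
The last step uses $e^{\epsilon r}\le e^{J/(2\cdot10^4)}\le T^{0.01}$, that $J$ is large, and the bounds $r\le T^{0.02}$, $p\ge T^{-0.02}$ and $\delta\le1/T$. This contradiction proves the claim and the theorem. ∎

### 6.4 Proof of Lemma 6.1

We start with two observations.

**(O1)** If a derived family of capacity $N$ precedes family $q$, each of its members has fewer than $N$ live petals. Indeed, each live petal contributes at least $1$ to (1) at $\tau=\theta+1$.

**(O2)** Take ranks relative to a class $F$, with $K=d+1$. Let $V=F[g',A]$ have dimension at most $s$, where $|A|\le d-s$. Let $G\subseteq V$ and $n\ge1$. If $|G\cap U_g|\le n$ for all $g$ of rank between $1$ and $s$, then $|G|\le\kappa n$.

To prove (O2), suppose otherwise. Lemma 2.1(c) gives more than $2n$ members of $G$ that are $2K$-concentrated around some $g$. More than half of them agree with $g$ on any $K$ points. So $g\in F_0$ and $|G\cap U_g|>n$. Since $F[g,A]=V$, the rank of $g$ is at most $s$. It is not $0$, because then $|U_g|=1$. This is a contradiction.

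We now prove (a)–(c) by induction along the ancestors of family $q$.

**Base families.** Suppose $\bar{\mathcal H}_r$ has more than $(4K^*)^d$ live members. By Lemma 2.1(c) and (d), some of them are $4K^*$-concentrated around a function in $\bar{\mathcal H}_{r+1}$. This function agrees with one of them on all of $S$, so it is live. That contradicts cleanness, or the emptiness of $\bar{\mathcal H}_{d+1}$. This proves (a), and (c) is immediate.

**Derived families.** Let $\Gamma=\Gamma'(i',r,k)$, where $\Gamma'$ has depth $j$. Put $u=u_{i'}$ and $N=u^k$. The derived families of $\Gamma'$ listed before $\Gamma$ all precede family $q$.

The family $\Gamma'$ has at most $n=u^{2a_j}$ live members. If its unit is $u^2$, this is the induction hypothesis. Otherwise, apply (O1) to the families $\Gamma'(i'+1,r',20r')$, and then (O2) with $s=d$ and $A=\emptyset$. This gives the bound $\kappa u^{40d}\le n$.

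*Part (b).* The bound $uN$ follows from the preceding paragraph if $k=2a_j-1$. Otherwise it follows from (O1) for $\Gamma'(i',r,k+1)$.

For the petals that differ from $g$ at $x$, use Lemma 2.1(b) and apply (O2) with $s=r-1$ and $A=A_g\cup\{x\}$. Its hypothesis holds by (O1) for the families $\Gamma'(i',r',20r')$ with $r'<r$. The resulting bound is $\kappa u^{20(r-1)}\le\kappa N/u^{20}$.

For $\tau\le\theta$, the sum in (1) is finite and continuous. If $g$ is live, it therefore equals $N$ at $\tau=\ell_S(g)$. Each term is at most $R$, so at least $N/R$ terms are positive.

*Part (a).* By (b) and (3), a live $g$ is the pointwise majority of its live petals. It is therefore constant on each of the at most $(n+1)^D$ cells cut out by the live members of $\Gamma'$. By Sauer's lemma, the number of such $g$ is at most
$$((n+1)^D+1)^d\le n^{2dD}=u^{a_{j+1}}.$$
Also $R\cdot\kappa N/u^{20}<N/R$, so on any $\theta\le R$ points some live petal agrees with $g$. Live petals make fewer than $\theta$ mistakes by induction. Hence so does $g$.

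*Part (c).* Let $x$ be the point of the differing entry, $\tau=\ell_S(g)$, and $e=L_{S'}(g)-L_S(g)$. Consider the petals of cost below $\tau$ that agree with $g$ at $x$. There are at least $N/(2R)$ of them, and they contribute at least $N-\kappa NR/u^{20}$ to (1). By induction, each has $\ell_{S'}(f)\le\ell_S(f)+e+u^{-36}$. So on $S'$ they contribute at least $N$ at the value
$$\tau+e+u^{-36}+2\kappa R^2/u^{20}\le\tau+e+u^{-18}.$$

**Family $q$.** If its unit is $u_0$, the bound $u_0^{a_d}$ follows from (a). Otherwise its own derived families with $i'=0$ and $k=20r$ precede it. Then (O1) and (O2) give the bound $\kappa u_0^{20d}\le u_0^{a_d}$. ∎

### 6.5 Proof of Lemma 5.2

The function $\chi$ is a density, since $\int_0^y\chi=1+y^\beta-(y+1)^\beta\to1$.

**Privacy.** The probability of a pattern is a product over the gaps between rings, and each bit affects at most one factor. After a ring in round $s$, put
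$$z_t=\sum_{j=s}^{t-1}e^{-\eta(c_s+\dots+c_j)}.$$
The next ring is in round $t$ exactly when $z_{t-1}<Y_s\le z_t$. There is no further ring through the last round $n$ exactly when $Y_s>z_n$.

Changing one bit multiplies each summand by a factor in $[e^{-\eta},e^\eta]$. So the new endpoints are the images of the old ones under a piecewise linear map $\varphi$ with $\varphi(0)=0$ and slopes in $[e^{-\eta},e^\eta]$. The formula
$$\chi(y)=\beta(1-\beta)\int_0^1(y+w)^{\beta-2}\,dw$$
shows that $\chi(\varphi(y))\varphi'(y)\ge e^{-3\eta}\chi(y)$. Integrating bounds the change in this factor, and the reverse bound follows by symmetry.

The same argument applies to the first ring, with $s=0$, $c_0=0$ and the density of $X_1$. Here all endpoints are at most $T$. Finally, the probability of never ringing is $1-\frac12(z_n/T)^\beta\ge\frac12$, and it changes by at most $\eta/2$.

**Utility.** Let $\pi_t$ be the claimed probability. We show by induction that $X_t$ has density $\pi_t\beta y^{\beta-1}$ on $(0,T-t+1]$, which implies $\Pr[X_t\le1]=\pi_t$. This holds for $t=1$. If it holds for $t$, then on $(0,T-t]$ the variable $Y_t$ has density
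$$\pi_t\beta(y+1)^{\beta-1}+\pi_t\chi(y)=\pi_t\beta y^{\beta-1}.$$
Scaling $Y_t$ by $e^{\eta c_t}\ge1$ multiplies the density on this interval by $e^{-\beta\eta c_t}$. ∎

### 6.6 Proof of Lemma 5.1

Each $f\in\bar{\mathcal H}_0$ has a finitely supported distribution $\mu_f$ on $\mathcal H$ such that $\Pr_{h\sim\mu_f}[h(x)\ne f(x)]\le2/T$ for every $x$. Suppose not, and argue as in [CM26]. The minimax theorem for $\{h\oplus f:h\in\mathcal H\}$ gives a distribution on $\mathcal X$ under which every $h$ differs from $f$ with probability at least $1/T$. A $(1/T)$-net is then a set $A$ of at most $K^*$ points with $\mathcal H[f,A]=\emptyset$. This contradicts $f\in\bar{\mathcal H}_0$.

The learner keeps each example independently with probability $\alpha=\epsilon/4$, and blanks it otherwise. It feeds the resulting entries to a run. Whenever a run gives up, it starts a fresh one on the remaining entries. When the run outputs $f_t$, the learner releases $h_t\sim\mu_{f_t}$.

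**Privacy.** Fix a position $t$ and the subsampling coins at all other positions. Let $P_z$ and $P_\bot$ be the output laws when entry $t$ is the example $z$ and a blank, respectively.

Exactly one run reads entry $t$. Condition on any history of completed runs that have not read it. Apply the privacy assumption to the event that the next run reads it and the final output lies in a set $O$. Later runs are post-processing.

A run gives up before reading anything with probability at most $1/2$, since that event does not depend on the input. So at most $2T$ runs are started in expectation. Summing over histories gives $P_z(O)\le eP_\bot(O)+2T\delta_0$.

With subsampling, the output law is $Q_z=(1-\alpha)P_\bot+\alpha P_z$. For any examples $z,z'$,
$$Q_z(O)\le(1+(e-1)\alpha)P_\bot(O)+\delta\le\frac{1+(e-1)\alpha}{1-\alpha}\,Q_{z'}(O)+\delta\le e^\epsilon Q_{z'}(O)+\delta .$$

**Utility.** On a realizable input there are at most two runs in expectation. So the functions $f_t$ make at most $2M$ expected mistakes on kept examples. Each $f_t$ is independent of the $t$-th coin, so they make at most $2M/\alpha$ expected mistakes in all. Passing to $h_t$ adds at most $2$. ∎

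### 6.7 Proof of Lemma 2.1

(a) Suppose $F_r[g,A_g]$ shatters a tree of depth $s-r+1$. Each branch, together with $A_g$, prescribes at most $K-r$ labels of a member of $F_r$. The members of $F$ with these labels shatter a tree of depth $r$. Attaching these trees gives $\operatorname{Ldim}(U_g)\ge s+1$, a contradiction. The first assertion follows in the same way, with $s=\operatorname{Ldim}(F)$ and the empty set in place of $A_g$.

(b) The class $F[g,A_g\cup\{x\}]$ has dimension at least $r$. If the petals with the other label at $x$ did too, then $U_g$ would have dimension above $r$.

(c) While some point receives each label from at least a $1/k$ fraction of the family, restrict to a label that lowers the dimension. This happens at most $s$ times. What remains is $k$-concentrated around its majority.

(d) Two members differ somewhere, so $|G|>4K$. Hence on any $K$ points at least two members agree with $g$, and in particular $g\in F_0$. Let $1\le j\le r+1$ and $|A|\le K-j$. Take two members that agree with $g$ on $A$, and a point $x$ where they differ. Both lie in $F_{j-1}$, so both labels at $x$ leave a subclass of $F[g,A]$ of dimension at least $j-1$. Thus $\operatorname{Ldim}(F[g,A])\ge j$. ∎

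## References

- [AFKT23] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. arXiv:2302.14154.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [Ass83] P. Assouad. Densité et dimension. Annales de l'Institut Fourier, 1983.
- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [CLNSS24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
- [CM26] Z. Chase, I. Mehalel. Optimal randomized proper online learning. arXiv:2609.21445.
- [DG22] C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. STOC 2022.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
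- [DSS24] D. Dmitriev, K. Szabó, A. Sanyal. On the growth of mistakes in differentially private online learning: a lower bound perspective. arXiv:2402.16778.
- [GGKM21] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
- [GL21] N. Golowich, R. Livni. Littlestone classes are privately online learnable. arXiv:2106.13513.
- [HLM21] S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. arXiv:2102.01646.
- [HW87] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- [LWY24] B. Li, W. Wang, P. Ye. The limits of differential privacy in online learning. arXiv:2411.05483.
- [LWY25] B. Li, W. Wang, P. Ye. Private online learning against an adaptive adversary: realizable and agnostic settings. arXiv:2510.00574.
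- [Lyu26] X. Lyu. Private learning of Littlestone classes, revisited. STOC 2026; arXiv:2510.00076.
- [MS14] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Transactions of the AMS, 2014.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [San26] A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822.
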